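# The Cost of the Auxiliary Variable: SETH-tight Planning Bounds for Piecewise Linear-quadratic Convex Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liu and Yu (2025) minimize risk objectives built from convex scoring functions by giving the value function two extra inputs, the accumulated cost and an auxiliary variable. We determine what these inputs cost for scores $w(y)+\sum_{i=1}^d\phi_i(y-v_i)$, where $d$ is fixed, all terms are convex and piecewise linear-quadratic, and each $\phi_i$ has its unique minimum at zero. This class covers Expected Shortfall, variance and mean-risk utilities. To each score we attach an explicit half-integer $e$. For a known finite Markov decision process whose accumulated cost stays in a fixed interval containing the breakpoints, we compute an $\varepsilon$-optimal policy in time $\varepsilon^{-e}$, up to factors polynomial in the model size and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis (SETH), the optimal value cannot be approximated with a smaller exponent. Unconditionally, describing the optimal critic takes order $\varepsilon^{-e}$ bits in the worst case. For example, Expected Shortfall has exponent $1$. Adding a quadratic disutility raises it to $3/2$, and adding a stop-loss term raises it to $2$.

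**Keywords:** Risk-sensitive planning, convex scoring function, augmented state process, two-stage optimization, fine-grained complexity

## 1 Introduction

Reinforcement learning and dynamic programming usually minimize the expectation of the total cost $C$ of a Markov decision process (MDP). In finance and in safety-critical control, the spread and the upper tail of $C$ also matter, so the expectation is replaced by a risk objective. Bellman's principle then fails on the original state space, and the usual remedy is to enlarge that space. See Bäuerle and Ott (2011) for Expected Shortfall (ES), Bäuerle and Glauner (2021) for spectral risk measures, and Wang et al. (2024) for optimized certainty equivalents.

Han, Liu and Yu (2025) treat many such objectives at once through a scoring function $f(y,v)$ that is convex in an auxiliary variable $v$. When their outer transform is the identity, the problem is
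$$
\min_\pi\min_v\ \mathbb E_\pi[f(C,v)].\tag{1}
$$
Their value function takes both the accumulated cost and $v$ as inputs. They observe that the two inputs merge into one for ES, that this device is unavailable for a general score, and that keeping both is expensive. They propose to reduce the expense by sampling $v$ adaptively. Their Theorems 2–4, on the critic, the selection of $v$ and alternating minimization, give no rates. It is natural to ask how much of the expense any method can avoid.

Earlier hardness results mainly concern exact optimization. Mannor and Tsitsiklis (2011) prove NP-hardness for mean-variance problems and give pseudopolynomial approximation algorithms. Piribauer et al. (2022) and Alipour-Vaezi et al. (2026) prove hardness for variance-penalized and quantile objectives. For variance, an accuracy exponent of at least $1/2$ follows under SETH by combining the reduction of Mannor and Tsitsiklis with the Subset Sum bound of Abboud et al. (2022). We know of no earlier lower bound in which the costs of the two stages of (1) multiply.

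In the present paper, we find the exact exponent for a class of piecewise linear-quadratic scores, with $v$ allowed to be a vector. Our contributions are as follows.

Firstly, we give a planning algorithm with an explicit exponent $e(f)$ (Theorem 1). It shares work between different values of $v$ even in some cases where the two inputs do not merge.

Secondly, we prove that $e(f)$ is optimal under SETH for every score in the class (Theorem 2). Unless the score reduces to a single nonlinear term, the bound already applies to selecting a nearly optimal $v$.

Thirdly, we prove without any complexity assumption that the optimal value functions have metric entropy of order $\varepsilon^{-e(f)}$ (Theorem 3). This bounds the size of a neural critic from below.

Finally, we apply the results to mean-risk objectives. For the stop-loss premium plus ES, solving the inner problem separately on a uniform grid of $v$ already has the best exponent under SETH.

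The results concern computation in a known model and the representation of the critic. We make no claim about sample complexity, or about scores outside the class, such as that of the entropic Value-at-Risk.

Section 2 gives the preliminaries, and Section 3 formulates the problem. Section 4 states the results, and Section 5 applies them. All proofs are in Section 6.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP $M$ has finite state and action sets, an initial state $s_0$, a horizon $T$, rational transition probabilities $p(s'\mid s,a)$ and rational costs $c(s,a,s')\in[-2,2]$. Its size $|M|$ is the length of its explicit description, with $T$ in unary. Write
$$
X_t=\sum_{r<t}c(S_r,A_r,S_{r+1}),\qquad C=X_T .
$$
We assume throughout that $|X_t|\le1$ on every feasible path. Policies may randomize and may depend on the whole history.

### 2.2 Risk Measures and Scoring Functions

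**Definition 1.** A continuous function on $\mathbb R$ is *piecewise linear-quadratic* (PLQ) if it consists of finitely many polynomial pieces of degree at most two, with rational coefficients and endpoints. A *breakpoint* is a point where the polynomial changes. A *kink* is a breakpoint where the derivative jumps.

For a fixed $d\ge1$, we consider
$$
f(y,v)=w(y)+\sum_{i=1}^d\phi_i(y-v_i),\qquad \rho(C)=\min_{v\in\mathbb R^d}\mathbb E[f(C,v)].\tag{2}
$$

**Assumption 1.** The functions $w,\phi_1,\dots,\phi_d$ are convex and PLQ, with all breakpoints in $(-1,1)$. Moreover, $\phi_i(0)=0<\phi_i(z)$ for $z\neq0$, and no two of the $\phi_i$ are proportional.

The condition on breakpoints says that the cost range is wide enough to reach them. Proportional terms can always be merged.

**Example 1.** The choices $\phi(z)=z^2$ and $\phi(z)=|z|$ give the variance and the mean absolute deviation from the median (MAD). For rational $\alpha\in(0,1)$, the choice $\phi(z)=\alpha(z^+)^2+(1-\alpha)(z^-)^2$ gives the asymmetric variance. By Rockafellar and Uryasev (2000), $\mathrm{ES}_\alpha$ corresponds to $w(y)=y$ and $\phi(z)=\frac{\alpha}{1-\alpha}z^++z^-$. Thus (2) contains the mean-risk utilities in Example 1 of Han, Liu and Yu (2025), with rational parameters.

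### 2.3 Complexity and Approximation

SETH (Impagliazzo and Paturi, 2001) asserts that for each $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. For randomized algorithms we use its randomized version.

The *$\varepsilon$-entropy* of a class of functions is the binary logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover it. Theorem 3 uses three known results.

- Uniformly bounded, uniformly Lipschitz functions on a cube in $\mathbb R^r$ have $\varepsilon$-entropy $O(\varepsilon^{-r})$ (Kolmogorov and Tikhomirov, 1959).
- If they are also convex, the entropy is $O(\varepsilon^{-r/2})$ (Bronshtein, 1976).
- A ReLU architecture with $W$ parameters and $L$ layers has pseudodimension $O(WL\log W)$ (Bartlett et al., 2019).

## 3 Problem Formulation

For fixed $v$, the inner problem is solved on the augmented state $(S_t,X_t)$ by
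$$
V_T(s,x,v)=f(x,v),\qquad V_t(s,x,v)=\min_a\sum_{s'}p(s'\mid s,a)\,V_{t+1}\big(s',x+c(s,a,s'),v\big).
$$
This is the Bellman equation of Han, Liu and Yu (2025), whose augmented state is $-X_t$. Put
$$
G(v)=V_0(s_0,0,v),\qquad \rho^*(M)=\min_\pi\rho(C)=\min_vG(v).
$$
We call $v$ *$\varepsilon$-optimal* if $G(v)\le\rho^*(M)+\varepsilon$.

The score is fixed, and constants may depend on it. The input consists of $M$ and an accuracy $\varepsilon$, which we take to be a negative power of two. The notation $\tilde O$ hides factors polynomial in $|M|$ and $\log(1/\varepsilon)$.

**Definition 2.** Among $w,\phi_1,\dots,\phi_d$, let $N_{\rm k}$ be the number of functions with a kink. Let $N_{\rm s}$ be the number with a breakpoint but no kink. Let $N_{\rm q}=1$ if at least one of them is a polynomial of degree exactly two, and let $N_{\rm q}=0$ otherwise. The *exponent* of $f$ is
$$
e=e(f)=N_{\rm k}+\frac{N_{\rm s}+N_{\rm q}}2 .
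$$

## 4 Methodology

Assumption 1 is in force from now on. We first merge the polynomial terms. Put $I=N_{\rm k}+N_{\rm s}+N_{\rm q}$.

**Lemma 1.** After dropping a constant, relabelling, and rescaling at most one auxiliary variable,
$$
f(y,v)=\beta y+\gamma v_1^2+\sum_{i=1}^I\ell_i(y-v_i),\qquad v\in\Upsilon,\tag{3}
$$
where $\Upsilon$ is $\mathbb R^I$ or $\{0\}\times\mathbb R^{I-1}$. The $\ell_i$ are convex, PLQ and not affine, and at most one is a polynomial. We have $\gamma\ge0$, with $\gamma=0$ unless $\ell_1$ is a polynomial. The $\ell_i$ of the free coordinates satisfy the conditions imposed on the $\phi_i$.

Set $p_i=1$ if $\ell_i$ has a kink, and $p_i=2$ otherwise. Then
$$
e=\sum_{i=1}^I\frac1{p_i}.
$$

### 4.1 Part 1: Sharing Work Across Auxiliary Variables

We treat a term with a kink on a grid of mesh about $\varepsilon$. For a term without kinks, the value function is concave up to a fixed quadratic, so about $\varepsilon^{-1/2}$ lines approximate it. That rate is classical (Rote, 1992), as is compressing the value function at each stage (Halman et al., 2014). We apply the two treatments to two separate copies of the accumulated cost.

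**Lemma 2.** Let $g_1,g_2$ be convex PLQ functions with boundedly many pieces, bounded coefficients and descriptions of $O(\log(1/\varepsilon))$ bits. Suppose that $g_1$ has no kink. With $C_t$ the cost remaining after time $t$, put
$$
U_t(s,z_1,z_2)=\min_\pi\mathbb E_\pi\big[g_1(z_1+C_t)+g_2(z_2+C_t)\mid S_t=s\big].
$$
In time $\tilde O(\varepsilon^{-3/2})$ one can build a table from which any value with $|z_1|,|z_2|\le2$ is read within $\varepsilon$ in time $\tilde O(1)$. The building time is $\tilde O(\varepsilon^{-1})$ if $g_1=0$, and $\tilde O(\varepsilon^{-1/2})$ if $g_2=0$.

**Theorem 1 (Upper bound).** Under Assumption 1, a deterministic algorithm computes the following in time $\tilde O(\varepsilon^{-e})$: the value $\rho^*(M)$ within $\varepsilon$, an $\varepsilon$-optimal $v$, and an $\varepsilon$-optimal policy depending only on $(t,S_t,X_t)$.

### 4.2 Part 2: The Optimal Value and the Optimal Auxiliary Variable

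**Theorem 2 (Lower bound).** Suppose that Assumption 1 and SETH hold, and let $\eta>0$. No algorithm approximates $\rho^*(M)$ within $\varepsilon$ in time $|M|^{O(1)}\varepsilon^{-(e-\eta)}$. If $I\ge2$, no algorithm finds an $\varepsilon$-optimal $v$ in that time.

The proof stores a truth assignment in the $I$ numbers $X_t-v_i$. The term $\ell_i$ detects a change of size $\varepsilon^{1/p_i}$ in the $i$-th number, so together they hold about $e\log_2(1/\varepsilon)$ bits. Splitting the variables into blocks follows Williams (2005). Letting nature draw a clause and the controller choose a literal is used by Mannor and Tsitsiklis (2011) for Markov policies.

The difficulty is that the score is prescribed and all its terms act on every outcome. Their slopes and curvatures would swamp a signal of size $\varepsilon$, so a small MDP must cancel them. The next two results do this.

Given a base point $v^0$, a *knot* of $\ell_i$ is a number $v_i^0+z$ with $z$ a breakpoint of $\ell_i$. For a finitely supported signed measure $\mu$, write
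$$
F_\mu(x,u)=\sum_y\mu(y)\,f(y+x,\,v^0+u),\qquad u\in\Upsilon .
$$

**Lemma 3.** There are a rational $v^0\in\Upsilon$, as close to $0$ as desired, and a finite set $Z\subset(-1,1)$ of rational non-knots with the following properties.

1. All knots lie in $(-1,1)$, and different $\ell_i$ have no common knot.
2. The convex hull of $\{\nabla_vf(y,v^0):y\in Z\}$ has $0$ in its interior. Gradients are taken in the free coordinates.
3. There are rational signed measures $\sigma_0,\dots,\sigma_I$ on $Z$, each of total mass zero, such that $F_{\sigma_0}=1$ and $F_{\sigma_i}(x,u)=x-u_i$ for $1\le i\le I$, near the origin.

**Proposition 1 (Testing one term).** There are rational constants $c_0,\delta_0\in(0,1)$ and $\lambda_1,\dots,\lambda_I$ with the following property. Let $\delta>0$ and $\Xi$ be rationals of sufficiently small absolute value, and let $N\ge1$. For each $i$ one can construct a terminal sub-MDP $\mathsf T_i(\Xi)$, in time polynomial in $N$ and the lengths of $\delta$ and $\Xi$. If it is entered with accumulated cost $|x|\le\delta$, and $\|u\|_\infty\le\delta_0$, then its optimal expected score at $v^0+u$ is
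$$
b_i+\Xi+\lambda_ix+R_i(x,u)+O(2^{-N}).\tag{4}
$$
Here $b_i$ is a rational computable in polynomial time from $\delta$, and:

1. $R_i(x,u)\ge c_0|x-u_i|^{p_i}$.
2. $R_i(x,u)=0$ if $x=u_i$, $u_1=0$, and $|x-u_j|\le\delta$ for all $j$.
3. Under every policy, the expected score is $\bar F_i(u)+O(\delta+|\Xi|)$, for a fixed function with $\bar F_i(u)\ge\bar F_i(0)+c_0|u_i|^{p_i}$.

### 4.3 Part 3: The Size of the Critic

Let $\mathcal V$ be the class of optimal value functions $(x,v)\mapsto V_0(s_0,x,v)$ on $[-1,1]^{d+1}$, as $M$ ranges over all MDPs of Section 2.1.

**Theorem 3 (Size of the critic).** Under Assumption 1, the $\varepsilon$-entropy of $\mathcal V$ is $\Theta(\varepsilon^{-e})$ as $\varepsilon\to0$. If a ReLU architecture with $W$ parameters and $L$ layers can approximate every member of $\mathcal V$ uniformly within $\varepsilon$, then $WL\log W=\Omega(\varepsilon^{-e})$. Both lower bounds already hold for horizon $T=2$.

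## 5 Application: Mean-risk Objectives

Table 1 compares $e$ with the exponent of the direct two-stage method. That method puts each auxiliary variable on a grid, of mesh $\varepsilon$ if its term has a kink and $\sqrt\varepsilon$ otherwise. It then solves each inner problem separately by the one-variable cases of Lemma 2. Positive rational weights on the terms do not change the entries.

**Table 1.** Exponents of $1/\varepsilon$. The last column is optimal under SETH.

| Objective | $d$ | Separate solves | $e$ |
|---|---|---|---|
| Variance, asymmetric variance, mean-variance | 1 | $1$ | $1/2$ |
| ES, MAD, mean-ES | 1 | $2$ | $1$ |
| $\mathbb E[(C^+)^2]+\mathrm{Var}(C)$ | 1 | $1$ | $1$ |
| $\mathbb E[C^+]+\mathrm{Var}(C)$ | 1 | $3/2$ | $3/2$ |
| $\mathbb E[C^+]+\mathrm{ES}_\alpha(C)$ | 1 | $2$ | $2$ |
| $\mathbb E[C^2]+\mathrm{ES}_\alpha(C)$ | 1 | $2$ | $3/2$ |
| $\mathbb E[C]+\mathrm{Var}(C)+\mathrm{ES}_\alpha(C)$ | 2 | $5/2$ | $3/2$ |
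| Mixture of ES at $d$ distinct levels | $d$ | $d+1$ | $d$ |

In the first two rows, merging the two inputs is optimal. In the next three, no adaptive sampling of $v$, warm start or shared network lowers the worst-case exponent below that of separate solves, unless SETH fails. In the sixth row the inputs do not merge, yet sharing saves a factor $\varepsilon^{-1/2}$, and no larger power can be saved.

**Remark 1.** For any efficiently computable Lipschitz score with a scalar $v$ in a compact interval, grids of mesh about $\varepsilon/T$ in both inputs give exponent $2$. By the fifth row, this cannot be improved under SETH, even for a piecewise linear, jointly convex score that is nondecreasing in the cost.

## 6 Proofs

**Proof of Lemma 1.** If $w$ is affine, take $\ell_i=\phi_i$ and $\gamma=0$.

Next suppose that $w(y)=Ay^2+\beta y+\text{const}$ with $A>0$, and that some $\phi_i$ is a polynomial, say $\phi_1(z)=Bz^2$. With $v_1'=Bv_1/(A+B)$,
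$$
Ay^2+B(y-v_1)^2=(A+B)(y-v_1')^2+\frac{A(A+B)}{B}\,(v_1')^2,
$$
which gives (3).

In all other cases, take $\ell_1=w$, $\ell_{i+1}=\phi_i$ and $\beta=\gamma=0$, and fix $v_1=0$. Since the $\phi_i$ are not proportional, at most one of them is a polynomial, and the claims follow. ∎

**Proof of Lemma 2.** At time $t$ we work on $|z_1|,|z_2|\le2+3t$. The functions $g_1,g_2$ are $O(T)$-Lipschitz on these ranges.

In the second argument only, round every cost to a multiple of $\theta$, where $1/\theta$ is an integer. This moves the terminal argument by at most $T\theta$ on each path, so it changes all values by $O(T^2\theta)$. We may now keep $z_2$ on the grid $\theta\mathbb Z$.

Choose a constant $K$ such that $g_1(z)-Kz^2$ is concave, and an integer $N$. For each $(t,s,z_2)$ we store a function
$$
z_1\longmapsto Kz_1^2+\big(\text{minimum of }O(N)\text{ lines}\big).
$$
At time $T$, tangents at $N+1$ equally spaced points give error $O(T^2/N^2)$.

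Apart from the number of lines, this form is preserved by shifts of $z_1$, convex combinations and minima. Hence a Bellman step can be done exactly, by merging breakpoints and taking lower envelopes. Its time is nearly linear in $N$ and polynomial in $|M|$. A shift changes slopes by at most $4K$, so all slopes remain $O(T)$.

After each step we reduce the number of lines. Cut the domain at $N$ equally spaced points. Also cut it where the slope of the envelope passes one of $N$ equally spaced levels spanning its range. There are $O(N)$ cells. On each, both the length and the variation of the slope are $O(T/N)$. Keep one line that is active inside each cell. It lies above the envelope everywhere, and within $O(T^2/N^2)$ of it on that cell. Round its coefficients to multiples of $N^{-2}$, which controls bit lengths and adds an error of no larger order.

The Bellman operator is nonexpansive, so the total error is $O(T^2\theta+T^3/N^2)$. Take $\theta$ of order $\varepsilon/T^2$ and $N$ of order $(T^3/\varepsilon)^{1/2}$. The time is $\tilde O(N/\theta)=\tilde O(\varepsilon^{-3/2})$. A query rounds $z_2$ and does a binary search in $z_1$. If $g_1=0$ or $g_2=0$, omit the corresponding argument. ∎

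**Proof of Theorem 1.** Put each free $v_i$ on the grid in $[-1,1]$ of mesh $1/\lceil\varepsilon^{-1/p_i}\rceil$. There are $O(\varepsilon^{-e})$ grid points.

Let $(\pi^*,v^*)$ be optimal. Then $v^*\in[-1,1]^I$. The map $v\mapsto\mathbb E_{\pi^*}[f(C,v)]$ is a sum of functions of single free coordinates, each minimized at $v_i^*$. These functions are Lipschitz on $[-1,1]$. When $p_i=2$, the derivative is Lipschitz and vanishes at $v_i^*$. Hence some grid point is $O(\varepsilon)$-optimal.

Call two grid points equivalent if they have the same differences $v_i-v_j$ for all pairs with $p_i=p_j$. Within one class, the terms without kinks add up to $g_1(y-v_{i_1})$, and the terms with kinks add up to $g_2(y-v_{i_2})$. Here $i_1,i_2$ are fixed indices, and $g_1,g_2$ depend only on the class. The term $\beta y$ can be absorbed into a nonempty group, at the expense of a known function of $v$. So one call of Lemma 2 gives $G$ on the whole class.

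Let $I_1$ and $I_2$ count the indices with $p_i=1$ and $p_i=2$, so that $e=I_1+I_2/2$. If both are positive, there are $O(\varepsilon^{-(I_1-1)-(I_2-1)/2})$ classes, each costing $\tilde O(\varepsilon^{-3/2})$. If $I_2=0$, there are $O(\varepsilon^{-(I_1-1)})$ classes, each costing $\tilde O(\varepsilon^{-1})$. If $I_1=0$, there are $O(\varepsilon^{-(I_2-1)/2})$ classes, each costing $\tilde O(\varepsilon^{-1/2})$. The total is $\tilde O(\varepsilon^{-e})$ in every case.

Return the grid point $\hat v$ with the least computed value. One more call of Lemma 2 gives $V_t(\cdot,\cdot,\hat v)$ within $\varepsilon/T$. The greedy policy loses at most $2\varepsilon/T$ per step, so its risk is at most $G(\hat v)+2\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

**Proof of Lemma 3.**

*Step 1: separating the knots.* For a free index $i$, put $\chi_i(y,v_i)=-\partial f/\partial v_i$. Let $\psi$ be a probability density on $(-1,1)$ that is bounded and bounded away from zero. Since $\ell_i'$ is nondecreasing and has the sign of its argument, the function
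$$
t\longmapsto\int\chi_i(y,t)\,\psi(y)\,dy
$$
is continuous and strictly decreasing on $[-1,1]$, and changes sign there. Its zero $v_i(\psi)$ is continuous in $\psi$ for the sup norm. It tends to $0$ as $\psi$ concentrates at $0$. If $v_1$ is fixed, put $v_1(\psi)=0$. We restrict to the nonempty open set of $\psi$ for which $v(\psi)$ is as small as desired and all its knots lie in $(-1,1)$.

Let $i\ne j$, with $j$ free and neither $\ell_i$ nor $\ell_j$ a polynomial. We claim that for each constant $z$, the open condition $v_j(\psi)-v_i(\psi)\ne z$ is dense. Abbreviate $\chi_i=\chi_i(\cdot,v_i(\psi))$.

Suppose that $i$ is free and $\chi_j=\alpha\chi_i+\alpha'$ almost everywhere. Integrating against $\psi$ gives $\alpha'=0$. Comparing sign changes gives $v_i(\psi)=v_j(\psi)$. Then $\ell_j=\alpha\ell_i$ on an open interval containing all their breakpoints, hence everywhere. This is excluded.

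So the component $r$ of $\chi_j$ orthogonal to $1$ and $\chi_i$ in $L^2(-1,1)$ is bounded and nonzero. For small $t\neq0$, the density $\psi+tr$ has the same $v_i$ and a different $v_j$. If $v_i$ is fixed, use the component orthogonal to $1$. This proves the claim. Intersecting finitely many such conditions gives a $\psi$ for which $v(\psi)$ has property 1.

*Step 2: the convex hull.* For this $\psi$, the functions $\chi_i$ of the free indices are linearly independent. Indeed, each non-polynomial one has a knot that no other has, and the only possible remaining one is nonconstant.

Each $\chi_i$ has mean zero under the positive density $\psi$. Thus every nontrivial linear combination takes both signs at non-knots. It follows that $0$ is interior to the convex hull of the gradients at non-knots, and hence to the hull of finitely many of them. This property and property 1 survive when these points and $v(\psi)$ are moved to nearby rational ones. We obtain $v^0$ and $Z$.

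*Step 3: the signed measures.* The knots cut $(-1,1)$ into intervals. Enlarge $Z$ so that it has at least three points in each. Let $\mathcal L$ be the set of germs at the origin of $F_\sigma$, where $\sigma$ ranges over the rational signed measures on $Z$ of mass zero. Write $z_i=x-u_i$.

For $y$ in one of the intervals $J$ and small $(x,u)$, we have $f(y+x,v^0+u)=P_J(y;x,u)$, a polynomial of degree at most two in $y$. By Lagrange interpolation, for any rational $t$, the function $P_J(t;\cdot)$ equals $F_\mu$ for a rational signed measure $\mu$ on $Z\cap J$ of mass one. Therefore
$$
P_{J'}(t';\cdot)-P_J(t;\cdot)\in\mathcal L\qquad\text{for all }J,J'\text{ and all rational }t,t'.
$$
If $J$ and $J'$ meet at a knot of $\ell_i$, then $P_{J'}(t;\cdot)-P_J(t;\cdot)=D(t+z_i)$ for a nonconstant polynomial $D$. The translates of $D$ span all polynomials of degree at most $\deg D$. Hence $1,z_i\in\mathcal L$.

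If some $\ell_i$ is a polynomial, fix $J$ and let $\ell_j''$ denote the second derivatives on it. The second difference of $P_J$ in $t$ is the constant $\sum_j\ell_j''>0$. The first difference is a constant plus $\sum_j\ell_j''z_j$. All $z_j$ with $j\neq i$ are already in $\mathcal L$, and $\ell_i''>0$. Hence $1,z_i\in\mathcal L$ in this case too. ∎

**Proof of Proposition 1.** If $p_i=1$, let $y_i$ be a knot at which $\ell_i(\cdot-v_i^0)$ has a kink. If $p_i=2$, let $y_i\in(-1,1)$ be a rational non-knot at which it has positive second derivative. Such a point exists because every piece meets $(-1,1)$.

In both cases, for small $z$, the function $\ell_i(y_i-v_i^0+z)$ is affine in $z$ up to a remainder that vanishes at $0$ and is at least a positive constant times $|z|^{p_i}$. At a kink, we take the affine part to have the mean of the two one-sided slopes. All other terms of $f$ are convex polynomials near $y_i$, and all terms are such polynomials near the points of $Z$.

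*Cancelling the slopes.* Let $\bar\mu_i$ put mass $\omega$ on $y_i$ and distribute mass $1-\omega$ according to a law $\mu_i$. For a small rational $\omega>0$, Lemma 3(2) gives a rational $\mu_i$, positive on all of $Z$, for which the linear terms in $u$ of $F_{\bar\mu_i}$ cancel. With $z_j=x-u_j$, we then have
$$
F_{\bar\mu_i}(x,u)=b_i'+\lambda_ix+\gamma u_1^2+r_i(z_i)+\sum_{j\ne i}\kappa_{ij}z_j^2,\tag{5}
$$
where $\kappa_{ij}\ge0$, $r_i(0)=0$ and $r_i(z)\ge c_0|z|^{p_i}$. Put $\kappa_{ii}=0$. Choose $\delta_0$ so that all these local formulas, and those of Lemma 3(3), hold for $|x|,\|u\|_\infty\le\delta_0$. Also require that $Z$ and the $y_i$ are farther than $\delta_0$ from $\pm1$. Let $2\delta\le\delta_0$.

*Cancelling the curvatures.* We first describe $\mathsf T_i(\Xi)$ with continuous noise. With probability $\omega$, it charges the cost $y_i$ and stops. Otherwise it charges a cost $\xi$ uniform on $[-\delta,\delta]$ and draws $j$ uniformly from $\{1,\dots,I\}$. The controller then chooses a sign, and a final cost is drawn from
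$$
\mu_i+\frac{\Xi\,\sigma_0\pm2I\delta\,\kappa_{ij}\,\sigma_j}{1-\omega}.
$$
This is a probability law when $\delta$ and $|\Xi|$ are small.

Since $F_{\mu_i}$ is quadratic and $\xi$ is centered, $\mathbb E[F_{\mu_i}(x+\xi,u)]-F_{\mu_i}(x,u)$ is a fixed rational multiple of $\delta^2$. By Lemma 3(3), the best choice of sign gives the value
$$
F_{\bar\mu_i}(x,u)+\text{const}\cdot\delta^2+\Xi-\sum_j\kappa_{ij}\,2\delta\,\mathbb E|z_j+\xi| .
$$
Direct integration gives
$$
2\delta\,\mathbb E|z+\xi|=z^2+\delta^2-\big((|z|-\delta)^+\big)^2 .
$$
Together with (5), this yields (4) without an error term, where
$$
R_i(x,u)=\gamma u_1^2+r_i(z_i)+\sum_j\kappa_{ij}\big((|z_j|-\delta)^+\big)^2 .
$$
Properties 1 and 2 follow.

*Discretizing the noise.* Replace $\xi$ by $\delta\sum_{t=1}^N\pm2^{-t}$ with independent fair signs, charged over $N$ periods. This variable can be coupled with $\xi$ within $2^{-N}$. The continuation value is Lipschitz in the accumulated cost, so the value changes by $O(2^{-N})$.

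Under any policy, the cost accumulated before the final charge is $O(\delta)$. The law of the final charge is within $O(\delta+|\Xi|)$ of $\bar\mu_i$ in total variation. So property 3 holds with $\bar F_i(u)=F_{\bar\mu_i}(0,u)$, by (5). ∎

**Proof of Theorem 2.** We may assume $\eta<1/2$. Take a CNF formula with $n$ variables and $m$ nonempty clauses, where $n$ is large. Since $\sum_i1/p_i=e$, we can split the variables into $I$ blocks of sizes $n_i\le\lceil n/(p_ie)\rceil$.

Put $\delta=n^{-2}$. Encode an assignment $(a_1,\dots,a_{n_i})\in\{0,1\}^{n_i}$ of block $i$ by $\delta\sum_ta_t2^{-t}\in[0,\delta)$, and let $K_i$ be the set of codes. If a literal $L$ belongs to block $i$, let $K_i(L)$ be the set of codes that make it true. Otherwise let $K_i(L)=K_i$. Write $\bar\lambda$ and $\bar b$ for the averages of the $\lambda_i$ and the $b_i$.

*Step 1: the MDP.* We attach *prices* to some actions, in addition to their costs.

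- The controller chooses $x\in K_1$ one digit at a time. Summed over the digits, the cost is $x$ and the price is $-\bar\lambda x$.
- Nature draws a uniform clause, and the controller chooses one of its literals $L$.
- Nature draws a uniform $i\in\{1,\dots,I\}$. The controller chooses $k\in K_i(L)$ one digit at a time, at cost $-k$ and price $\lambda_ik$.

Pad these stages to exactly $H=O(n)$ periods, and let $q_t$ be the price in period $t$. The state records the time, the clause, the literal and $i$, but not the earlier digits.

The state also holds a number $\Xi$, updated by reservoir sampling (Vitter, 1985). After the action of period $t$, a fresh coin sets $\Xi_t=Hq_t$ with probability $1/t$. Otherwise $\Xi_t=\Xi_{t-1}$, with $\Xi_0=0$. After period $H$, the process enters $\mathsf T_i(\Xi_H)$.

The number $\Xi$ takes $O(n)$ values, all of size $O(1/n)$. So Proposition 1 applies, and the MDP has size polynomial in $n$, $m$ and $N$. Its accumulated cost stays in $[-1,1]$.

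*Step 2: the inner value.* Under every policy,
$$
t\,\mathbb E[\Xi_t]=(t-1)\,\mathbb E[\Xi_{t-1}]+H\,\mathbb E[q_t],
$$
and hence $\mathbb E[\Xi_H]=\mathbb E[\sum_tq_t]$. By (4), the prices therefore add to the expected score. Once the objective is written in this way, the coins are only independent randomization for the controller, which cannot lower the optimal value.

After averaging over $i$, the prices cancel the terms $\lambda_i(x-k)$ in (4). For $\|u\|_\infty\le\delta_0$, we obtain
$$
G(v^0+u)=\bar b+P(u)+O(2^{-N}),\tag{6}
$$
where
$$
P(u)=\min_{x\in K_1}\ \frac1m\sum_{\text{clauses }D}\ \min_{L\in D}\ \frac1I\sum_{i=1}^I\ \min_{k\in K_i(L)}R_i(x-k,u).
$$

*Step 3: locating the outer minimum.* Each test is reached with probability $1/I$ under every policy. By Proposition 1(3), on $\|u\|_\infty\le\delta_0$,
$$
\mathbb E_\pi[f(C,v^0+u)]=\frac1I\sum_i\bar F_i(u)+O(1/n),
$$
uniformly in $\pi$. On the boundary $\|u\|_\infty=\delta_0$, the average on the right exceeds its value at $0$ by at least $c_0\delta_0^2/I$. The left side is convex on $\Upsilon$. For large $n$, its global minimum therefore lies in $\|u\|_\infty\le\delta_0$, for every $\pi$. So $\rho^*(M)$ is the minimum of (6) over that set.

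*Step 4: the gap.* Suppose that a satisfying assignment has codes $k_1,\dots,k_I$. Put $x=k_1$ and $u_j=k_1-k_j$. Then $u_1=0$, so $u\in\Upsilon$. Choose a true literal in each clause, and choose $k=k_i$ in test $i$. We have $(x-k_i)-u_j=k_j-k_i$, so Proposition 1(2) gives $P(u)=0$.

Suppose instead that the formula is unsatisfiable, and fix any $x$ and $u$. For each $i$, take a code in $K_i$ nearest to $x-u_i$. The resulting assignment violates some clause. Let $L$ be any literal of that clause, and let $i$ be its block. Every $k\in K_i(L)$ differs from the chosen nearest code, so
$$
|x-u_i-k|\ge\delta\,2^{-n_i-1}.
$$
Since $p_i(n_i+1)\le n/e+4$, Proposition 1(1) gives
$$
P(u)\ge\tau:=\frac{c_0\,\delta^2}{mI}\,2^{-\lceil n/e\rceil-4}.
$$

Choose $N=O(n+\log m)$ so that the error in (6) is at most $\tau/8$. Then $\rho^*(M)\le\bar b+\tau/8$ in the satisfiable case, and $\rho^*(M)\ge\bar b+7\tau/8$ otherwise. An accuracy $\varepsilon\in(\tau/8,\tau/4]$ separates the two cases. An algorithm as in the statement would thus decide satisfiability in time
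$$
\mathrm{poly}(n,m)\cdot2^{(1-\eta/e)n},
$$
contrary to SETH.

Finally, let $I\ge2$. Given an $\varepsilon$-optimal $v$, one inner solve gives $\rho^*(M)$ within $O(\varepsilon)$. To apply Lemma 2, first clip $v$ to $[-1,1]^I$, which cannot increase $G$, and round it to a multiple of $\varepsilon$. Put the whole score into $g_2$ if it has a kink, and into $g_1$ otherwise. The exponent of this solve is $\max_i1/p_i\le e-1/2$. So the second claim follows from the first. ∎

**Proof of Theorem 3.**

*Upper bound.* By (3),
$$
V_0(s_0,x,v)=\beta x+\gamma v_1^2+U(x-v_1,\dots,x-v_I),\qquad U(z)=\min_\pi\mathbb E_\pi\Big[\beta C+\sum_i\ell_i(z_i+C)\Big].
$$
On $[-2,2]^I$, the functions $U$ are bounded and Lipschitz uniformly in $M$. For a constant $K$, the function $K\sum_{p_i=2}z_i^2-U(z)$ is jointly convex in the coordinates with $p_i=2$, being a maximum of convex functions.

If there are no such coordinates, apply the Kolmogorov–Tikhomirov bound. Otherwise, put the coordinates with $p_i=1$ on a grid of mesh of order $\varepsilon$, and apply Bronshtein's bound to each slice. In both cases the entropy is $O(\varepsilon^{-e})$.

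*Lower bound.* Fix a small rational constant $\delta>0$. Put
$$
m_i=\Big\lfloor\delta\Big(\frac{c_0}{4I\varepsilon}\Big)^{1/p_i}\Big\rfloor,\qquad \Gamma=\prod_{i=1}^I\Big\{\frac{j\delta}{m_i}:0\le j<m_i\Big\}.
$$
Then $|\Gamma|=\Theta(\varepsilon^{-e})$.

For a nonempty $A\subseteq\Gamma$, define $M_A$ as follows. The controller chooses $k\in A$, and nature draws a uniform $i$. The cost $-k_i$ is charged, and the process enters $\mathsf T_i(\lambda_ik_i)$. Take $N$ so large that the error in (4) is at most $\varepsilon/2$. A path contains at most two decisions, so merging the chance moves gives horizon two.

For $k'\in\Gamma$, evaluate the value function of $M_A$ at $x=k_1'$ and $v=v^0+u$, where $u_j=k_1'-k_j'$. Within $\varepsilon/2$, it equals
$$
\bar b+\bar\lambda k_1'+\min_{k\in A}\frac1I\sum_iR_i(k_1'-k_i,u).
$$
By Proposition 1, the minimum is $0$ if $k'\in A$, and at least $4\varepsilon$ otherwise. So any $\varepsilon$-approximation of this value function is below $\bar b+\bar\lambda k_1'+2\varepsilon$ at that point exactly when $k'\in A$.

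Different sets $A$ therefore need different approximations, and the entropy is at least $\log_2(2^{|\Gamma|}-1)$. Moreover, any class containing approximations for all $A$ shatters $|\Gamma|-1$ of these points, with the stated thresholds. Its pseudodimension is thus $\Omega(\varepsilon^{-e})$, and the bound of Bartlett et al. (2019) gives the claim on networks. ∎
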